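# Polyconvex gradient restrictions which force singular sets of positive measure

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

We study multidimensional control problems of Dieudonné-Rashevsky type,

$$(\mathrm P)\qquad F(x)=\int_\Omega f(s,Jx(s))\,ds\longrightarrow\inf!\,;\quad x\in\bar x+W_0^{1,\infty}(\Omega,\mathbb R^n)\,;\quad \Omega\subset\mathbb R^m\,;\tag{1.1}$$

$$Jx(s)\in \mathrm A\subset\mathbb R^{nm}\quad\text{for almost all } s\in\Omega\,.\tag{1.2}$$

The Jacobi matrix $Jx$ is the control, and A is compact with nonempty interior. In [Wagner 13], an existence theorem and a version of Pontryagin's principle are given for polyconvex $f$ and A. The question behind that work is how much of the convex theory survives when the data are only polyconvex.

Existence survives because polyconvex restrictions are stable under weak limits. Much of the remaining theory depends on the possibility of changing a feasible state locally. Let A be a convex body with the origin in its interior, and let $\bar x=0$. If $x$ is feasible then so is

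$$(1-\varepsilon)\,\big(x+\psi\cdot(x*\varrho-x)\big)\tag{1.3}$$

for $0<\varepsilon<1$, every cut-off function $\psi$ and every sufficiently concentrated mollifier $\varrho$. Modifications of this kind are used for discretization, for needle variations and in regularity theory. They have no evident replacement for nonconvex restrictions.⁰¹⁾

We prove that no replacement exists for general polyconvex sets. Let $m\geqslant3$, let $\Omega$ be a bounded Lipschitz domain and let $0<\eta<1$. Each of the following occurs for a suitable, large number $n$ of state variables.

1) *Forced singularities.* There are a compact polyconvex set P and smooth boundary data which admit a state with $Jx$ in a compact subset of int(P). Nevertheless, for *every* state with these data and $Jx\in\mathrm P$, the control is essentially discontinuous at all points of a set of measure at least $(1-\eta)|\Omega|$. For zero boundary data and another set P, the same holds for all feasible states uniformly close to a certain one (Theorem 4.1.).

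2) *Failure of partial regularity for global minimizers.* There is a strongly polyconvex integrand $f(v)$, real analytic on a bounded open set and equal to $+\infty$ outside of it, such that for certain smooth boundary data minimizers exist and all of them have singular sets of this size (Theorem 5.1.).

3) *Failure of the maximum condition.* There is a problem with a polyconvex restriction and a nonconvex quadratic integrand, with bounded measurable coefficients, whose unique global minimizer violates the Legendre-Hadamard condition on a set of this size. On this set the restriction is inactive (Theorem 5.2.).

For finite, smooth, strongly quasiconvex integrands, the singular set of a Lipschitz minimizer is a null set and even has dimension less than $m$.⁰²⁾ Nowhere smooth examples are known for critical points and weak local minimizers.⁰³⁾ The work closest to ours is [Campos Cordero/Kalayanamit/Kristensen 26]. Starting from a torus of matrices due to Šverák, its authors answer a question from [Müller 99] by constructing polyconvex sets near which a periodic oscillation cannot be cut off. The principle that a polyconvex restriction may compel a pattern to continue, at a slowly varying scale, is found there. Those examples concern oscillating sequences of smooth maps. Here we show that polyconvex restrictions can enforce finite systems of matching rules over infinitely many scales, and we use the rules to force singularities of a single state.⁰⁴⁾

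The paper is organized as follows. In *Section 2*, we describe a rigid, compactly supported pattern. In *Section 3*, we couple copies of it by matching rules (Theorem 3.2.). *Section 4* contains the main theorem and its proof, and *Section 5* the consequences for optimal solutions.

---

⁰¹⁾ For approximation under convex restrictions, see [Dacorogna/Marcellini 99], Chapter 10. The lack of general approximation theorems is pointed out in the introduction of [Anza Hafsa/Mandallena 12].

⁰²⁾ [Evans 86], [Kristensen/Mingione 07]; see also [De Filippis/Kristensen/Mingione/Strong 26]. A singular minimizer for a finite polyconvex integrand is constructed in [Guerra/Tione 26].

⁰³⁾ [Müller/Šverák 03], [Székelyhidi 04], [Kristensen/Taheri 03].

⁰⁴⁾ Forcing a hierarchy by local rules is a classical idea in the theory of tilings, cf. [Robinson 71]. The recoding of neighbourhoods as colours and the use of diagonal signals are borrowed from that theory.

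---

**Notations.**

$\Omega\subset\mathbb R^m$ is a bounded open Lipschitz domain. $W_0^{1,\infty}(\Omega,\mathbb R^n)$ consists of the Lipschitz maps on $\mathbb R^m$ which vanish outside $\Omega$. We write $|E|$ for Lebesgue measure, $B(s,\rho)$ for open balls and $e_1,\dots,e_m$ for the standard basis. For a Lipschitz map $x$, we denote by $\Sigma(x)$ the closed set of all points $s$ such that the essential oscillation of $Jx$ on every ball around $s$ is at least $1/2$.

## 2. Polyconvexity, tiles and phases.

**a) Polyconvex functions and polyconvex sets.**

**Definition 2.1. (Polyconvexity)** *Let $T(v)\in\mathbb R^\tau$ be the vector of all minors of $v\in\mathbb R^{nm}$, including the entries. A function is called polyconvex iff it has the form $g\circ T$ with a convex function $g\colon\mathbb R^\tau\to\mathbb R\cup\{+\infty\}$. A set is called polyconvex iff it has the form $T^{-1}(\mathrm Q)$ with a convex set* Q.

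We will use the weak continuity of minors: if maps with uniformly bounded gradients converge locally uniformly, then the minors of their gradients converge weakly\* in $L^\infty$ ([Dacorogna 08], Theorem 8.20.).

**b) Tiles and phases.**

In Sections 2 and 3, any dimension $m\geqslant2$ is allowed. Put $X=(-\frac34,\frac34)^m$ and $X'=[-\frac23,\frac23]^m$, and let $X^*=X\cup\{*\}$ be the one-point compactification of $X$. Let $\mathcal D$ be the space of $C^1$-functions on $\mathbb R^m$ vanishing outside $X$, with the $C^1$-norm. For $\varphi\in\mathcal D$, the convention $\nabla\varphi(*)=0$ makes $\nabla\varphi$ continuous on $X^*$.

We fix a sequence of $C^\infty$-functions $\varphi_i$ which is dense in $\mathcal D$ and begins as follows. The function $\varphi_1$ satisfies

$$\partial_1\varphi_1\leqslant1\ \text{ everywhere},\qquad \partial_1\varphi_1=1\ \text{ on } X'.\tag{2.1}$$

Further, $\varphi_2=\beta$ and $\varphi_{2+i}=\xi_i\beta$ for $1\leqslant i\leqslant m$, where $\beta(\xi)=\prod_i\exp\big(-1/(\frac9{16}-\xi_i^2)\big)$ on $X$.

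The map $\Gamma=J(\varphi_1,\dots,\varphi_{m+2})$ is injective on $X^*$. Indeed, it contains $\nabla\beta$ and $\beta\,\mathrm{Id}+\xi\otimes\nabla\beta$. Applying this matrix to a unit vector orthogonal to $\nabla\beta$, we recover $\beta$. If $\beta=0$ then $\xi=*$. If $\beta>0$ and $\nabla\beta=0$ then $\xi=0$. Otherwise $\xi$ is recovered from $\xi\otimes\nabla\beta$. Thus $\Gamma$ is a homeomorphism onto its image.

**Definition 2.2. (Tiles and phases)** *1) A signed tile is a pair $t=(p,r)\in\mathbb R^m\times(\mathbb R\setminus\{0\})$, identified with the map $\xi\mapsto p+r\xi$. Its support is $X_t=p+rX$. If $r>0$, we speak of a tile. Tiles are multiplied by composition. A tile $(p',r')$ is $\varepsilon$-near $(p,r)$ iff $|p'-p|+|r'-r|\leqslant\varepsilon r$.*

*2) The phase of a family of signed tiles with disjoint supports is the map $\theta\colon\mathbb R^m\to X^*$ which equals $t^{-1}$ on each support $X_t$ and $*$ elsewhere.*

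*3) A measurable map $\theta\colon\mathbb R^m\to X^*$ is called exact iff for every $\varphi\in\mathcal D$ there is a Lipschitz function $u_\varphi$ with $\nabla u_\varphi=(\nabla\varphi)\circ\theta$ a. e.*

Nearness is invariant under multiplication from the left. Every phase is exact, with

$$u_\varphi(s)=\sum_{(p,r)}r\,\varphi\big((s-p)/r\big),\tag{2.2}$$

since the partial sums and their uniformly bounded gradients converge pointwise.

**c) Rigidity of the pattern.**

**Lemma 2.3. (Measures which commute with minors)** *Let $\nu$ be a probability measure on $X^*$ and put $L\varphi=\int\nabla\varphi\,d\nu$. Assume that*

$$\int\nabla\varphi\wedge\nabla\psi\,d\nu=L\varphi\wedge L\psi\qquad\forall\,\varphi,\psi\in\mathcal D.\tag{2.3}$$

*Then either $\nu=\delta_\xi$ for some $\xi\in X$, or $L=0$ and $\nu$ has no atom in $X$.*

**Proof.** As a distribution on $X$, $L=-\nabla\nu$. Suppose that its support contains two points $a\neq b$. Choose test functions $\psi_a,\psi_b$, supported in the balls of radius $|a-b|/4$ around them, with $L\psi_a\neq0\neq L\psi_b$. By (2.3), test functions with disjoint supports have parallel images under $L$. Every test function whose support has diameter less than $|a-b|/2$ avoids one of the two balls. By a partition of unity, $L$ therefore maps $C_c^\infty(X)$ into a line, and the right-hand side of (2.3) vanishes on $C_c^\infty(X)$. Taking $\varphi=\psi_a$ and $\psi(\xi)=e\cdot\xi$ near the support of $\psi_a$, we get $L\psi_a\wedge e=0$ for all $e\in\mathbb R^m$. This is a contradiction.

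Hence the support of $L$ is contained in a single point $a$. Since $X\setminus\{a\}$ is connected, $\nu|_X$ is the sum of a multiple of Lebesgue measure and a point mass $\kappa\,\delta_a$. The first summand contributes neither to $L$ nor to (2.3). Thus $\kappa=\kappa^2$. ∎

**Lemma 2.4. (Exact maps are phases)** *An exact map agrees a. e. with a constant or with the phase of a family of signed tiles with disjoint supports.*

**Proof. • Step 1.** *The local form.* Let $O$ be the union of all balls on which $\theta$ takes its values a. e. in a compact subset of $X$. On such a ball we may use $\varphi(\xi)=(e\cdot\xi)^2/2$, so that $(e\cdot\theta)\,e$ is a gradient. Hence $\partial_{e'}(e\cdot\theta)=0$ whenever $e'\perp e$. This means that $J\theta=\kappa\,\mathrm{Id}$ with a distribution $\kappa$, and $\partial_i\kappa=\partial_l\partial_i\theta_l=0$ for $l\neq i$. Thus on each component of $O$ we have $\theta(s)=\kappa s+b$ with constants $\kappa,b$.

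**• Step 2.** *A monotone function.* Given $\xi_0\in X$ and a unit vector $e$, consider the convex, self-dual cone $C_e=\{q:|q-(q\cdot e)e|\leqslant q\cdot e\}$. For small $\rho>0$, put $\chi(\xi)=\frac12(\rho-|\xi-\xi_0|)_+$. The function

$$\max\big(-\chi(\xi),\ \min(\chi(\xi),\,e\cdot(\xi-\xi_0))\big)$$

has gradient $e$ near $\xi_0$, and its gradient is a. e. equal to $e$ or of length at most $1/2$. Mollification gives $\varphi\in C_c^\infty(X)$ with $\nabla\varphi=e$ on a ball $V$ around $\xi_0$ and $e-\nabla\varphi\in C_e$ everywhere.

Put $u(s)=e\cdot s-u_\varphi(s)$. Then $u$ is nondecreasing in all directions from $C_e$, and $\nabla u=0$ a. e. on $\{\theta\in V\}$. If $u$ is constant on a ball, then $\theta\in\operatorname{supp}\varphi$ a. e. there, and the ball lies in $O$.

**• Step 3.** *We have $\theta=*$ a. e. outside $O$.* Let $s_0$ be a point of approximate continuity of $\theta$ with $\theta(s_0)=\xi_0\in X$. Apply Step 2 with $e=e_m$ and choose $\psi\in C_c^\infty(V)$ with $\nabla\psi(\xi_0)=e_1$. Then $u_\psi$ is differentiable at $s_0$ with gradient $e_1$, and $\nabla u_\psi=0$ a. e. on $\{\nabla u\neq0\}$. By the coarea formula, for almost every $c$, the function $u_\psi$ is differentiable with gradient zero at $\mathcal H^{m-1}$-almost every point of $\{u=c\}$.

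Suppose that $u$ is not constant on $B(s_0,\rho)$, and choose such a $c$ in the interior of $u(B(s_0,\rho))$. The set $\{u>c\}$ is invariant under addition of $C_e$. Its boundary is therefore the graph of a 1-Lipschitz function over $\mathbb R^{m-1}$. This graph meets $B(s_0,\rho)$, and $u_\psi$ is constant on it. It contains points $s,s'\in B(s_0,3\rho)$ with $s_1'-s_1=\rho$, whence $0=u_\psi(s')-u_\psi(s)=\rho+o(\rho)$. This is impossible for small $\rho$. Hence $s_0\in O$.

**• Step 4.** *Continuation.* Let $U$ be a component of $O$, with $\theta=\kappa s+b$ on $U$. It lies in the convex open set $U'=\{s:\kappa s+b\in X\}$. If $U\neq U'$, there are a ball $B\subset U$ and a point $s_0\in(\partial B\cap U')\setminus U$. Apply Step 2 with $\xi_0=\kappa s_0+b$ and a vector $e$ tangent to $\partial B$ at $s_0$. For small $\rho$, the function $u$ is constant on $B\cap B(s_0,\rho)$. This set contains points $s_\pm$ with $\pm(s_\pm-s_0)\in\operatorname{int}C_e$. For $s$ near $s_0$ we obtain

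$$u(s_-)\leqslant u(s)\leqslant u(s_+)=u(s_-).$$

Thus $s_0\in O$ and hence $s_0\in U$, a contradiction. Consequently $U=U'$, which is $\mathbb R^m$ if $\kappa=0$ and the support of a signed tile otherwise. ∎

**Lemma 2.5. (Recognition of a tile)** *For every $\varepsilon>0$ there is $\sigma>0$ such that every exact map with $\int_X|\Gamma(\theta(\xi))-\Gamma(\xi)|\,d\xi\leqslant\sigma$ is a phase and has a tile $\varepsilon$-near $(0,1)$.*

**Proof.** Consider exact maps $\theta^N$ for which the integrals tend to zero. They converge to the identity in measure on $X$, so they are phases for large $N$. Form $u^N$ by (2.2) with $\varphi=\beta$. Since $\nabla u^N\to\nabla\beta\neq0$ in $L^1(X)$, there are points $s^N\in X$ with $|u^N(s^N)|\geqslant c>0$ for large $N$. The $u^N$ are uniformly Lipschitz and vanish outside the supports. Hence a ball $B(s^N,c')$ of fixed radius lies in the support of one signed tile $t^N$. Along a subsequence, the affine maps $(t^N)^{-1}$ converge in measure to the identity on a fixed open set. Thus $t^N\to(0,1)$, and the assertion follows by contradiction. ∎

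## 3. Simulation of matching rules.

**a) Assemblies and their imitations.**

Fix a finite set of *labels* and a finite set of *links*. A *network* is a set whose elements $z$ carry a label $\lambda(z)$ and a tile $t(z)=(p(z),r(z))$, and on which each link $\alpha$ acts as a partially defined map $z\mapsto z\alpha$. For a word $w$ in the links, $zw$ is defined by applying its letters from left to right. We write $X_z=X_{t(z)}$.

**Definition 3.1. (Assembly, imitation)** *A countable network $\mathcal M$ is called an assembly iff:*

(A1) *The supports lie in a bounded set, and different elements with the same label have disjoint supports.*

(A2) *For each link $\alpha$ there is a tile $g_\alpha$, whose support meets $X$, such that $t(z\alpha)=t(z)\,g_\alpha$ whenever $z\alpha$ exists.*

*A network $\mathcal G$ with the same labels and links is called a $(k,\varepsilon)$-imitation of $\mathcal M$ iff:*

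(I1) *$t(z\alpha)$ is $\varepsilon$-near $t(z)\,g_\alpha$ whenever $z\in\mathcal G$ and $z\alpha$ exists.*

(I2) *For each $z\in\mathcal G$ there is $z^0\in\mathcal M$ such that the following holds for all words $w,w'$ of length at most $k$, including the empty word. The element $zw$ exists iff $z^0w$ exists, in which case their labels agree, and $z^0w=z^0w'$ implies $zw=zw'$.*

**Theorem 3.2. (Simulation theorem)** *Let $\mathcal M$ be an assembly, $\mathcal R\subset\mathcal M$ finite, $k\geqslant1$ and $\varepsilon>0$. Then there exist $n$, a convex body $\mathrm Q\subset\mathbb R^\tau$ with $\mathrm P=T^{-1}(\mathrm Q)$, a Lipschitz map $x^0\colon\mathbb R^m\to\mathbb R^n$, a number $\delta>0$ and, for each label $\lambda$, a set $I_\lambda\subset\{1,\dots,n\}$ with the following properties.*

*1) $x^0$ is a sum, over $z\in\mathcal M$, of $C^\infty$-maps vanishing outside $X_z$. Almost everywhere, $Jx^0$ belongs to a compact set $\mathrm P_0\ni0$ with $T(\mathrm P_0)\subset\operatorname{int}(\mathrm Q)$. For $i\in I_\lambda$ we have $\partial_1x_i^0\leqslant1$ a. e., and $\partial_1x_i^0=0$ a. e. outside the supports of the elements with label $\lambda$.*

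*2) Let $x\colon\mathbb R^m\to\mathbb R^n$ be Lipschitz with $Jx\in\mathrm P$ a. e. and $|x-x^0|\leqslant\delta$ on $\bigcup_{z\in\mathcal R}X_z$. Then there is a $(k,\varepsilon)$-imitation $\mathcal G$ of $\mathcal M$ which contains, for each $z\in\mathcal R$, an element with label $\lambda(z)$ and with a tile $\varepsilon$-near $t(z)$. For each $z\in\mathcal G$ there is $i\in I_{\lambda(z)}$ with*

$$\int_X\big|\,(\partial_1x_i)(p(z)+r(z)\xi)-\partial_1\varphi_1(\xi)\,\big|\,d\xi\leqslant\varepsilon.\tag{3.1}$$

**b) Proof of the simulation theorem.**

**• Step 1.** *The restriction sets.* The *colour* $c(z)$ of $z\in\mathcal M$ is the partially defined function $w\mapsto\lambda(zw)$ on the words of length at most $k$. The set $\mathcal C$ of colours is finite, and a colour determines a label. Write $c\xrightarrow{\alpha}c'$ if $c=c(z)$ and $c'=c(z\alpha)$ for some $z\in\mathcal M$.

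Let $\theta^0_c$ be the phase of the tiles of colour $c$, and let $Z\subset(X^*)^{\mathcal C}$ be the closure of the range of $(\theta_c^0)_c$. It contains $(*,\dots,*)$. Every $\zeta\in Z$ satisfies:

(Z1) If $c\neq c'$ have the same label, then $\zeta_c=*$ or $\zeta_{c'}=*$.

(Z2) If $c(\alpha)$ is defined and $\zeta_c\in X\cap X_{g_\alpha}$, then $\zeta_{c'}=g_\alpha^{-1}(\zeta_c)$ for some $c'$ with $c\xrightarrow{\alpha}c'$.

Indeed, both conditions hold on the range by (A1) and (A2), and both pass to limits.

For $N\geqslant m+2$, let $n=N\cdot\#\mathcal C$ and index the state variables by pairs $(c,i)$ with $i\leqslant N$. Let $\Gamma_N(\zeta)$ be the matrix with rows $\nabla\varphi_i(\zeta_c)$. Put

$$\mathrm P_0=\Gamma_N(Z),\qquad \mathrm Q_N=\{V:\operatorname{dist}(V,\operatorname{co}T(\mathrm P_0))\leqslant1/N\},\qquad \mathrm P_N=T^{-1}(\mathrm Q_N).\tag{3.2}$$

Define $x^0_{c,i}$ by (2.2), using $\varphi_i$ and the tiles of colour $c$. Let $I_\lambda$ consist of the pairs $(c,1)$ where $c$ has label $\lambda$. Then Part 1) holds for every $N$.

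**• Step 2. Lemma 3.3.** *Let $Jx^N\in\mathrm P_N$ a. e. on $\mathbb R^m$ for a sequence $N\to\infty$. After passing to a subsequence, there are exact maps $\theta_c$ such that $(\theta_c(s))_c$ satisfies* (Z1) *and* (Z2) *a. e. and*

$$\nabla x^N_{c,i}\to(\nabla\varphi_i)\circ\theta_c\tag{3.3}$$

*weakly\* on $\mathbb R^m$, and strongly in $L^2$ on bounded measurable subsets of $\{\theta_c\in X\}$.*

**Proof.** Using a finite $1/N$-net in $\operatorname{co}T(\mathrm P_0)$, choose probability measures $\nu^N_s$ on $Z$, measurable in $s$, with

$$\Big|\,T(Jx^N(s))-\int T(\Gamma_N(\zeta))\,d\nu_s^N(\zeta)\,\Big|\leqslant2/N.\tag{3.4}$$

Along a subsequence, these converge as Young measures to probability measures $\nu_s$ on $Z$, and every $x^N_{c,i}-x^N_{c,i}(0)$ converges locally uniformly to a function $x_{c,i}$. We pass to the limit in the minors of orders one and two in (3.4). For almost all $s$, this gives $\nabla x_{c,i}(s)=\int\nabla\varphi_i(\zeta_c)\,d\nu_s$, and by density of the $\varphi_i$, the $c$-th marginal of $\nu_s$ satisfies (2.3).

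If this marginal is $\delta_\xi$ with $\xi\in X$, put $\theta_c(s)=\xi$. Otherwise put $\theta_c(s)=*$. By Lemma 2.3., $\nabla x_{c,i}=(\nabla\varphi_i)\circ\theta_c$ in both cases. Thus $\theta_c$ is measurable because $\Gamma$ is an embedding, and it is exact by density. Jensen's inequality gives

$$|\nabla x^N_{c,i}(s)|^2\leqslant\int|\nabla\varphi_i(\zeta_c)|^2\,d\nu_s^N+o(1).$$

On $\{\theta_c\in X\}$, the right-hand side tends weakly\* to $|\nabla x_{c,i}|^2$. This proves the strong convergence.

Condition (Z1) for $(\theta_c(s))_c$ follows since $\nu_s$ is carried by $Z$. Under the premise of (Z2), the marginal of some $c'$ with $c\xrightarrow{\alpha}c'$ has an atom at $g_\alpha^{-1}(\theta_c(s))\in X$. By Lemma 2.3., this point is $\theta_{c'}(s)$. ∎

**• Step 3.** *Propagation without loss of accuracy.* Fix $0<\varepsilon'\leqslant1/100$ and take $\sigma\leqslant\varepsilon$ from Lemma 2.5., applied with $\varepsilon'$. We say that $x$ *shows* the pair $(c,t)$, where $t=(p,r)$, if

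$$\int_X\big|\,J(x_{c,1},\dots,x_{c,m+2})(p+r\xi)-\Gamma(\xi)\,\big|\,d\xi\leqslant\sigma.\tag{3.5}$$

We claim that for large $N$, every $x$ with $Jx\in\mathrm P_N$ a. e. has the following properties.

(i) If $x$ shows $(c,t)$ and $c(\alpha)$ is defined, then $x$ shows a pair $(c',t'g_\alpha)$ with $c\xrightarrow{\alpha}c'$ and $t'$ $\varepsilon'$-near $t$.

(ii) If $x$ shows $(c,t)$ and $(c',t')$, the colours have the same label and $t'$ is $\frac1{10}$-near $t$, then $c=c'$ and $t'$ is $3\varepsilon'$-near $t$.

(iii) If $z\in\mathcal R$ and $|x-x^0|\leqslant1/N$ on $X_z$, then $x$ shows $(c(z),t(z))$.

Otherwise there are counterexamples $x^N$ with $N\to\infty$ and with fixed colours, link or element $z$. In (i) and (ii), we replace $x^N$ by $r^{-1}x^N(p+r\,\cdot)$, so that $t=(0,1)$. Then we apply Lemma 3.3. By weak lower semicontinuity of the integral in (3.5) and by Lemma 2.5., $\theta_c$ has a tile $t_1$ which is $\varepsilon'$-near $(0,1)$.

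In case (i), (Z2) gives $c'$ with $c\xrightarrow{\alpha}c'$ such that $\theta_{c'}=(t_1g_\alpha)^{-1}$ on a set of positive measure. By Lemma 2.4., $t_1g_\alpha$ is a tile of $\theta_{c'}$. By the strong convergence, $x^N$ shows $(c',t_1g_\alpha)$ for large $N$, a contradiction.

In case (ii), we may assume that the second tiles converge to a tile $t'$. As before, $\theta_{c'}$ has a tile $t_2$ which is $\varepsilon'$-near $t'$. The supports of $t_1$ and $t_2$ both contain the origin. Hence $c=c'$ by (Z1), and $t_1=t_2$. So $t'$ is $2.1\,\varepsilon'$-near $(0,1)$, again a contradiction for large $N$.

In case (iii), Lemma 3.3. gives $\Gamma\circ\theta_{c(z)}=\Gamma\circ\theta^0_{c(z)}$ on $X_z$. Thus $\theta_{c(z)}=t(z)^{-1}$ there, and the strong convergence yields (3.5) for large $N$. The claim is proved.

**• Step 4.** *The imitation.* Fix such an $N$ and put $\mathrm Q=\mathrm Q_N$, $\delta=1/N$. Given $x$, let $\mathcal G$ be a maximal family of pairs shown by $x$ in which no member's tile is $\frac1{10}$-near the tile of another member with the same label. By maximality and (ii), every shown pair $(c,t)$ is represented by a member of colour $c$ whose tile is $4\varepsilon'$-near $t$.

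For $z=(c,t)\in\mathcal G$, let $z\alpha$ exist iff $c(\alpha)$ is defined. In that case let it be a representative of a pair given by (i). The relation $c\xrightarrow{\alpha}c'$ implies $c'(w)=c(\alpha w)$ for all words $w$ of length less than $k$. By induction on the length, $zw$ therefore exists iff $c(w)$ is defined, and then has label $c(w)$, for all words of length at most $k$.

Moreover, $t(zw)$ is $C\varepsilon'$-near $t(z)g_w$, where $g_w$ is the product of the tiles $g_\alpha$ along $w$ and $C$ depends only on $k$ and the $g_\alpha$. Choose $z^0\in\mathcal M$ of colour $c$. If $z^0w=z^0w'$, then $g_w=g_{w'}$ and $\lambda(zw)=\lambda(zw')$. If $\varepsilon'$ was chosen small enough, the definition of $\mathcal G$ forces $zw=zw'$, and (I1) holds as well. The assertion about $\mathcal R$ follows from (iii), and (3.1) from (3.5). ∎

## 4. States with large singular sets.

**a) Statement of the main theorem.**

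**Theorem 4.1. (Forced singularities)** *Let $m\geqslant3$, let $\Omega\subset\mathbb R^m$ be a bounded Lipschitz domain and let $0<\eta<1$. For each of the two assertions below there exist $n$, a convex body $\mathrm Q\subset\mathbb R^\tau$ and a Lipschitz map $x^0\colon\mathbb R^m\to\mathbb R^n$, with $T(0)$ and almost all values of $T(Jx^0)$ in a compact subset of* int(Q)*, such that the assertion holds for the compact polyconvex set $\mathrm P=T^{-1}(\mathrm Q)$.*

*1) We have $x^0\in W_0^{1,\infty}(\Omega,\mathbb R^n)$, and there is $\delta>0$ such that every $x\in W_0^{1,\infty}(\Omega,\mathbb R^n)$ with $Jx\in\mathrm P$ a. e. and $\|x-x^0\|_\infty\leqslant\delta$ satisfies*

$$|\Sigma(x)\cap\Omega|\geqslant(1-\eta)\,|\Omega|.\tag{4.1}$$

*2) The map $x^0$ is of class $C^\infty$ outside a compact subset of $\Omega$, and* (4.1) *holds for every $x\in x^0+W_0^{1,\infty}(\Omega,\mathbb R^n)$ with $Jx\in\mathrm P$ a. e.*

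**b) The assembly.**

Let $\Delta=\{s\in\mathbb R^m:s_i\geqslant0,\ \sum s_i\leqslant1\}$. Fix an integer $j_0\geqslant1$. For $j\geqslant j_0$ put $G_j=2^j\mathbb Z$ and

$$B_j=\big\{\,b\in\mathbb Z:\ 4^{-j}b\in4^{-i}[\,g-1,g+1)\ \text{ for some } j_0\leqslant i<j,\ g\in G_i\,\big\},\qquad W_j=G_j\setminus B_j.$$

For $a\in\mathbb Z$ and $b\in\{0,1,2,3\}$, we have

$$4a+b\in B_{j+1}\iff a\in B_j\ \text{ or }\ a\in G_j\ \text{ or }\ a+1\in G_j.\tag{4.2}$$

The elements of $\mathcal M_\Delta$ are the pairs $(j,a)$ with $j\geqslant j_0$, $a\in\mathbb N_0^m$ and $|a|=\sum a_i\leqslant4^j$ for which

$$a_m=0\quad\text{or}\quad a_1\in W_j\quad\text{or}\quad a_2\in W_j.$$

The elements with $a_m=0$ form the *floor* of generation $j$. Those with a fixed value of $a_1$ in $W_j$, or of $a_2$ in $W_j$, form a *wall*. We call $(j_0,0)$ the *corner*. The tile of $(j,a)$ is $\big(4^{-j}(a+e_m),\,4^{-j}\big)$.

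The links are

$$(j,a)\,e_i=(j,a+e_i),\qquad (j,a)\,\kappa_b=(j+1,4a+b),$$

where $1\leqslant i\leqslant m$ and $b\in\{0,1,2,3\}^{m-1}\times\{0\}$. They are defined whenever the result belongs to $\mathcal M_\Delta$, except that $\kappa_b$ acts only on floors. Condition (A2) holds with the tiles $(e_i,1)$ and $(\frac14b-\frac34e_m,\frac14)$.

The label of $(j,a)$ has two parts. Its *shape* records $j$ and $a$ modulo 2, the indices $i$ with $a_i=0$, the number $\min(4^j-|a|,m)$, and whether $(j,a)$ is the corner. Its *flags* are the truth values of

$$a_1-a_2\in2G_j;\qquad a_i\in G_j,\quad a_i+1\in G_j,\quad a_i\in B_j\qquad(i=1,2).$$

Labels with $a_m\neq0$ are called *wall labels*.

We check (A1). Within one generation, disjointness follows from the parity of $a$. The floor of generation $j$ occupies the heights $4^{-j}(\frac14,\frac74)$, so different floors of equal parity are disjoint. Finally, let $i<j$, $g\in W_i$ and $g'\in W_j$. Then $|4^{-i}g-4^{-j}g'|\geqslant4^{-i}>\frac34(4^{-i}+4^{-j})$, so parallel walls of different generations are disjoint. Hence $\mathcal M_\Delta$ is an assembly.

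Generation $j$ has at most $2(2^j+1)$ walls, each of thickness $\frac32\,4^{-j}$. Writing $C_m$ for constants which depend only on $m$, we get

$$\Big|\bigcup\{X_z: z \text{ has a wall label}\}\Big|\leqslant C_m\,2^{-j_0}\,|\Delta|.\tag{4.3}$$

**c) Proof of the main theorem.**

**• Sketch of the proof.** The walls occupy little volume, but they accumulate at most points of $\Delta$. We show that an imitation which contains the corner contains all floors and walls (Step 1). The errors allowed by (I1) could build up along a single long chain of tiles. On sheets of dimension $m-1\geqslant2$, an inequality of Korn type keeps them small on average (Step 2). The imitated walls therefore still accumulate at most points (Step 3), and these points are singular (Step 4).

From now on, $k=4^{j_0}$.

**• Step 1. Proposition 4.2.** *Let $\mathcal G$ be a $(k,\varepsilon)$-imitation of $\mathcal M_\Delta$, and let $z_0\in\mathcal G$ carry the label of the corner. Then there is a label-preserving map $h\colon\mathcal M_\Delta\to\mathcal G$ with $h(j_0,0)=z_0$ and $h(z\alpha)=h(z)\alpha$ whenever $z\alpha$ exists.*

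**Proof.** By a *rule* we mean an implication which holds for all $z\in\mathcal M_\Delta$ and involves only words of length at most $k$. Its premise may concern the existence and the labels of elements $zw$, and its conclusion may also assert that such elements coincide. By (I2), all rules hold in $\mathcal G$.

The label of the corner occurs only once in $\mathcal M_\Delta$, and every element of the first floor is reached from the corner by a word of length at most $k$. So (I2), applied to $z_0$, defines $h$ on this floor.

Assume that $h$ has been constructed on floor $j$. We have $4^{j+1}-|4a+b|=4(4^j-|a|)-|b|$ and $|b|\leqslant3(m-1)$. Thus the existence and the shape of $z\kappa_b$ are determined by $b$ and the shape of $z$. We may therefore put $h(z\kappa_b)=h(z)\kappa_b$, which defines $h$ on floor $j+1$ and preserves shapes. For $i<m$, we have the rules

$$z\kappa_be_i=z\kappa_{b+e_i}\ \ (b_i<3),\qquad z\kappa_be_i=ze_i\kappa_{b-3e_i}\ \ (b_i=3),$$

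each valid whenever its right-hand side exists. They show that $h$ preserves the links within floor $j+1$.

The flags of the elements $(j+1,a)$ of this floor are determined successively by the following rules. Hence $h$ preserves them as well.

- If $a=4a'+b$ and $a_2=0$, then $a_1-a_2\in2G_{j+1}=4G_j$ iff $b_1=0$ and $a_1'\in G_j$. The case $a_1=0$ is symmetric. This flag is unchanged along the word $e_1e_2$.
- The elements with $a_1+a_2=4^{j+1}$ are recognizable by their shape. Since $4^{j+1}\in2G_{j+1}$, they satisfy $a_1\in G_{j+1}$ iff $a_1-a_2\in2G_{j+1}$. The flag $a_1\in G_{j+1}$ is unchanged along $e_i$ for $i\neq1$.
- The flag $a_1+1\in G_{j+1}$ is read off from $ze_1$ if this element exists, and it is false at the vertex $a=4^{j+1}e_1$. It is unchanged along $e_i$ for $i\neq1$.
- The flag $a_1\in B_{j+1}$ is given by (4.2).

The flags concerning $a_2$ are treated symmetrically. This defines $h$ on all floors.

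We extend $h$ to the walls by induction on $a_m$. The existence of $ze_m$ is determined by the label of $z$, so we may put $h(ze_m)=h(z)e_m$. If $ze_m$ exists and $a_1\in W_j$, then $ze_2$ exists, and the label of $ze_m$ is determined by those of $z$ and $ze_2$. If $a_2\in W_j$, we use $ze_1$ instead. Thus labels are preserved. Finally, if $ze_m$ and $ze_ie_m$ exist, then $ze_me_i=ze_ie_m$. This rule shows that the links at the new height are preserved. ∎

**• Step 2. Lemma 4.3.** *Let $L\geqslant1$ be an integer, and let tiles $(p(a),r(a))$ be given for $a\in\mathbb N_0^{m-1}$, $|a|\leqslant L$. Assume that the tile at $a+e_i$ is always $\varepsilon$-near $(p(a)+r(a)e_i,\,r(a))$, where $\varepsilon$ is small depending on $m$. Then $p$ has a Lipschitz extension to the simplex spanned by these points, and there is $\mu>0$ such that*

$$\int|Jp-\mu\,\iota|^m\leqslant C_m(\varepsilon\mu)^mL^{m-1},\qquad |p(a)-p(a')-\mu\,\iota(a-a')|\leqslant C_m\,\varepsilon\mu L\tag{4.4}$$

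*for all $a,a'$. Here $\iota\colon\mathbb R^{m-1}\to\mathbb R^m$ is the inclusion.*

**Proof.** The hyperplanes on which one of the sums $a_i+a_{i+1}+\dots+a_l$, $i\leqslant l$, is an integer cut the simplex into lattice simplices. These are translates of finitely many shapes. We interpolate $p$ affinely on them. The vertices of a small simplex are joined by lattice paths of bounded length within the large one. Hence $Jp=\rho\,\iota+E$ with a piecewise constant function $\rho>0$ and $|E|\leqslant C_m\varepsilon\rho$.

Since $m-1\geqslant2$, for each $i\leqslant m-1$ there is $l\leqslant m-1$ with $l\neq i$. The identity $\partial_i\partial_lp_l=\partial_l\partial_ip_l$ gives $\partial_i\rho=\partial_lE_{li}-\partial_iE_{ll}$ in the sense of distributions.

Let $\mu$ be the mean value of $\rho$. By [Nečas 66], $\|\rho-\mu\|_{L^q}\leqslant C\|\nabla\rho\|_{W^{-1,q}}$ on every bounded Lipschitz domain for $1<q<\infty$. After scaling to the unit simplex, this yields $\|\rho-\mu\|_{L^m}\leqslant C_m\varepsilon\|\rho\|_{L^m}$. For small $\varepsilon$, the first inequality follows by absorption. The second follows from Morrey's inequality, because the exponent $m$ exceeds the dimension $m-1$. ∎

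**• Step 3. Proposition 4.4.** *Let $2^{-j_0}\leqslant\gamma<1$, and let $\varepsilon$ be small depending on $m$, $\gamma$ and $j_0$. In the situation of Proposition 4.2., assume that $t(z_0)$ is $\varepsilon$-near the tile of the corner. Then there is a measurable set $S\subset\Delta$ with $|S|\geqslant(1-C_m\gamma)|\Delta|$ and the following property.*

*For each $s\in S$ there are arbitrarily small $d>0$, together with $z\in\mathcal G$ and an integer $D\geqslant1$, such that the elements $ze_i^{\,l}$ with $1\leqslant i\leqslant m$ and $0\leqslant l\leqslant D$ exist, carry wall labels and satisfy*

$$|p(z)-s|\leqslant md,\qquad\sum_{l<D}r(ze_i^{\,l})\leqslant2d,\qquad|p(ze_i^{\,D})-p(z)-d\,e_i|\leqslant\gamma d.\tag{4.5}$$

**Proof.** Let $(p_j(a),r_j(a))$ be the tile of $h(j,a)$. Constants $C$ may depend on $m,\gamma,j_0$, but not on $j$, $\varepsilon$ or $\mathcal G$.

*Floors.* Consider the estimate

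$$|p_j(a)-4^{-j}(a+e_m)|\leqslant C\varepsilon.\tag{4.6}$$

It holds on the first floor by (I1), and there $|r_{j_0}(a)-4^{-j_0}|\leqslant C\varepsilon$. The vertices $a=0$ and $a=4^je_1$ of the successive floors form two chains under $\kappa_0$. In each step, $r$ is multiplied by a factor within $\varepsilon/4$ of $1/4$, and $p$ is shifted by $-\frac34re_m$ up to an error $\varepsilon r/4$. Summation of geometric series gives (4.6) at these two vertices for every $j$. Lemma 4.3., applied to floor $j$, now gives $|4^j\mu-1|\leqslant C\varepsilon$, and then (4.6) on the whole floor.

*Walls.* Consider a wall $a_1=\omega$ or $a_2=\omega$ with $\omega\leqslant(1-\gamma)4^j$. Up to a permutation of coordinates, it is a lattice simplex as in Lemma 4.3. with $L\geqslant\gamma4^j$. At least two of its vertices lie on the floor. Hence again $|4^j\mu-1|\leqslant C\varepsilon$. Thus (4.6) holds on the wall, and

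$$\int_{\text{wall}}|\,4^jJp_j-\iota\,|^m\leqslant C\varepsilon^m\,4^{j(m-1)}.\tag{4.7}$$

*Nodes.* Let $j$ be large, $D=2^{j+1}$ and $d=4^{-j}D$. Call $a$ a *node* if all its coordinates are odd multiples of $2^j$ and

$$a_1,a_2\in W_j,\qquad a_i>D\ \ (1\leqslant i\leqslant m),\qquad|a|\leqslant(1-\gamma)4^j-mD.$$

Each interval $4^{-i}[g-1,g+1)$ in the definition of $B_j$ is centred at an even multiple of $2^{-j}$. It therefore contains at most $2\cdot2^j4^{-i}$ odd multiples of $2^{-j}$. For each $i$, at most $2^i+1$ of these intervals meet $[0,1]$. Summing over $i\geqslant j_0$, we see that at most $16\gamma/d$ odd multiples of $2^j$ in $[0,4^j]$ belong to $B_j$. So there are at least $(1-C_m\gamma)|\Delta|\,d^{-m}$ nodes.

Call a node *good* if, on both walls through it, the mean of $|4^jJp_j-\iota|^m$ over the $(m-1)$-cube of side $2D$ centred at the node is at most $\varepsilon^{m/2}$. These cubes have bounded overlap, and there are at most $C/d$ walls. By (4.7), all but $C\varepsilon^{m/2}d^{-m}$ nodes are good. At a good node, Morrey's inequality gives

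$$|p_j(a\pm De_i)-p_j(a)\mp d\,e_i|\leqslant C\sqrt\varepsilon\,d,\qquad1\leqslant i\leqslant m.\tag{4.8}$$

*Separation.* To a lattice segment in direction $\pm e_i$ within a wall, assign the weight $\sigma=\sum r_j(a')$, summed over its unit edges $[a',a'+e_i]$. By (I1), the increment of $p_j$ along the segment differs from $\pm\sigma e_i$ by at most $\varepsilon\sigma$. By (4.8), a segment of length $D$ starting at a good node has $|\sigma-d|\leqslant C\sqrt\varepsilon\,d$. In particular, the last two inequalities in (4.5) hold for $z=h(j,a)$ if $a$ is good.

Join two different good nodes $a,a'$ by changing one coordinate at a time, taking the decreasing coordinates first. This path stays in the simplex. It also stays in the walls, since at most one of the first two coordinates varies on each segment. It consists of at most $m$ segments in different coordinate directions, with weights $\sigma_i$, and its first segment has length at least $D$. For small $\varepsilon$, we obtain

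$$|p_j(a')-p_j(a)|_\infty\geqslant(1-m\varepsilon)\max_i\sigma_i\geqslant(1-\gamma)\,d.$$

The open cubes of side $(1-\gamma)d$ centred at the images of the good nodes are therefore disjoint. Their union $E_j$ has measure at least $(1-C_m\gamma)|\Delta|$. By (4.6), it lies within distance $C(\varepsilon+d)$ of $\Delta$. Thus $|E_j\cap\Delta|\geqslant(1-C_m\gamma)|\Delta|$ for small $\varepsilon$ and all large $j$. The set $S=\Delta\cap\limsup_jE_j$ has the required properties. ∎

**• Step 4.** *Conclusion.* Let $\gamma>0$ be small. By Vitali's covering theorem, there are finitely many disjoint images $\Delta_1,\dots,\Delta_q\subset\Omega$ of $\Delta$ under tiles, with total measure at least $(1-\gamma)|\Omega|$. Let $\mathcal M$ be the disjoint union of the corresponding images of $\mathcal M_\Delta$, each with its own labels and links. Choose $j_0$ so large that $2^{-j_0}\leqslant\gamma$ and all supports lie in a compact subset of $\Omega$. Choose $\varepsilon\leqslant1/100$ as in Proposition 4.4.

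For Part 1), apply Theorem 3.2. with the set of corners as $\mathcal R$. Then $x^0\in W_0^{1,\infty}(\Omega,\mathbb R^n)$. A state $x$ as in Part 1) satisfies $Jx\in\mathrm P$ a. e. on $\mathbb R^m$, since $0\in\mathrm P$. It thus yields an imitation of each of the $q$ assemblies. Proposition 4.4. provides sets in the $\Delta_i$ whose union $S$ has measure at least $(1-C_m\gamma)|\Omega|$.

By (4.5), every ball around a point of $S$ contains a support $X_z$ with $z\in\mathcal G$. The function $\partial_1\varphi_1$ has mean 1 on $X'$ and mean 0 on $X$. By (3.1), the essential oscillation of $Jx$ on $X_z$ is at least $1-2\varepsilon$. Hence $S\subset\Sigma(x)$, which proves (4.1) if $C_m\gamma\leqslant\eta$.

For Part 2), add two elements $z',z''$ with new labels. Let $X_{z'}$ be disjoint from $\overline\Omega$, and let $X_{z''}$ contain $X_{z'}\cup\overline\Omega$. Add new links from $z'$ to $z''$ and from $z''$ to each corner. Apply Theorem 3.2. with $\mathcal R=\{z'\}$ and an accuracy $\varepsilon''\leqslant\varepsilon$. Outside $\bigcup\Delta_i$, the sum defining $x^0$ is locally finite, so $x^0$ is smooth there.

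Every state in Part 2) agrees with $x^0$ outside $\Omega$, in particular on $X_{z'}$, and so yields an imitation. Following the new links in it, we find elements with the labels of the corners whose tiles are $C\varepsilon''$-near those of the corners. Here $C$ depends only on the assembly. For $C\varepsilon''\leqslant\varepsilon$, the argument for Part 1) applies. The proof of Theorem 4.1. is complete. ∎

**d) Remarks.**

**Remark 4.5.** A state satisfying (4.1) cannot be of class $C^1$ on an open subset of $\Omega$ of full measure. Thus the state $x^0$ in Part 1) is not a uniform limit of feasible states which are smooth, piecewise polynomial, or affine on each of countably many open sets covering almost all of $\Omega$. This is so although $Jx^0$ keeps a positive distance from $\partial\mathrm P$. In Part 2), no state of these types is feasible at all.

**Remark 4.6.** The number $n$ comes from a compactness argument and is not explicit. The set P is specially constructed and is not claimed to be connected. We do not decide whether Theorem 4.1. holds for $m=2$, or for the determinant restrictions used in elasticity.

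## 5. Application to optimal solutions.

**a) Failure of partial regularity.**

**Theorem 5.1. (Global minimizers with singular sets of positive measure)** *Let $m\geqslant3$, and let $\Omega$ and $\eta$ be as in Theorem 4.1. There exist $n$, a map $\bar x\in C^\infty(\mathbb R^m,\mathbb R^n)$ and a continuous integrand $f\colon\mathbb R^{nm}\to[0,+\infty]$ with the following properties.*

*1) The set $\{f<+\infty\}$ is bounded and open, $f$ is real analytic on it, and $f(v)-|v|^2$ is polyconvex.*

*2) The functional $\int_\Omega f(Jx)\,ds$ attains a finite minimum on $\bar x+W_0^{1,\infty}(\Omega,\mathbb R^n)$. Every minimizer, and indeed every state of finite energy in this class, satisfies* (4.1).

**Proof.** Take Q and $x^0$ from Theorem 4.1., 2), and a smooth map $\bar x$ which agrees with $x^0$ outside a compact subset of $\Omega$. With the support function $h_{\mathrm Q}$ of Q, put

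$$g(V)=\int_{\mathbb R^\tau}\exp\big(\langle Y,V\rangle-h_{\mathrm Q}(Y)\big)\,dY,\qquad f(v)=|v|^2+g(T(v)).$$

The function $g$ is convex, and lower semicontinuous by Fatou's lemma. Locally uniformly in $V\in\operatorname{int}(\mathrm Q)$, the exponent is at most $-c|Y|$ with $c>0$. So $g$ is finite and real analytic there.

If $V\notin\operatorname{int}(\mathrm Q)$, there is $Y_0\neq0$ with $\langle Y_0,V\rangle\geqslant h_{\mathrm Q}(Y_0)$. The exponent is then bounded below on a half-cylinder around the ray through $Y_0$, and $g(V)=+\infty$. This proves Part 1) and the continuity of $f$.

The state $x^0$ has finite energy. Every state of finite energy satisfies $Jx\in\mathrm P$ a. e., and hence (4.1). Minimizing sequences are uniformly Lipschitz. A minimizer exists by the weak continuity of minors and the convexity and lower semicontinuity of $g$. ∎

**b) Failure of the maximum condition.**

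For polyconvex integrands, the pointwise maximum condition stated in [Wagner 13], Theorem 4.5., implies that the optimal control minimizes a function of the form

$$\lambda_0\,f(s,\cdot\,)+\langle\,Y(s),\,T(\,\cdot\,)\,\rangle,\qquad\lambda_0\geqslant0,\tag{5.1}$$

over A. Without any convexity of $f$, one would still expect minimality along rank-one lines. This gives the Legendre-Hadamard condition wherever the restriction is inactive. We show that even this fails. Write the state as $(x,y)$ with a scalar last component $y$, and the control as $(v,q)\in\mathbb R^{nm}\times\mathbb R^m$.

**Theorem 5.2. (Failure of the Legendre-Hadamard condition)** *Let $m\geqslant3$, and let $\Omega$ and $\eta$ be as in Theorem 4.1. There exist $n$, a compact polyconvex set $\mathrm A\subset\mathbb R^{(n+1)m}$ with $0\in\operatorname{int}(\mathrm A)$, a number $M>0$ and $b\in L^\infty(\Omega,\mathbb R^{(n+1)m})$ with the following property. The problem* (P) *with $\bar x=0$ and*

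$$f(s,v,q)=(M+1)\,|v|^2-|q|^2+\langle\,b(s),(v,q)\,\rangle\tag{5.2}$$

*has a unique global minimizer $(x^*,y^*)$, and $(Jx^*,\nabla y^*)\in\operatorname{int}(\mathrm A)$ on a set of measure at least $(1-\eta)|\Omega|$.*

*At no point $s$ of this set is the optimal control a local minimizer of* (5.1) *with $\lambda_0>0$, for any $Y(s)$, even along the rank-one lines on which only $q$ varies.*

**Proof. • Step 1.** *The restriction.* We use the construction for Theorem 4.1., 1), with $\gamma$ and then $\varepsilon$ small. Let $I$ be the union of the sets $I_\lambda$ over all wall labels, and put

$$\mathrm A=\big\{(v,q):\ v\in\mathrm P,\ \ |q|\leqslant1,\ \ |q|+v_{i1}\leqslant1\ \ \forall\,i\in I\big\}.\tag{5.3}$$

This set is compact and polyconvex, and $0\in\operatorname{int}(\mathrm A)$. The feasible set $\mathcal B$ contains $(x^0,0)$ by Theorem 3.2., 1). It is complete for the $L^2$-distance of the gradients.

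**• Step 2.** *A hidden restriction on $\nabla y$.* Let $(x,y)\in\mathcal B$ with $\|x-x^0\|_\infty\leqslant\delta$. Let $\mathcal G$ and $S$ be the imitation and the set from Step 4 of Section 4. If $z\in\mathcal G$ has a wall label, then (2.1), (3.1) and (5.3) give

$$\int_{X'}|\nabla y|\big(p(z)+r(z)\xi\big)\,d\xi\leqslant\varepsilon.$$

Since $|\nabla y|\leqslant1$, Morrey's inequality with exponent $2m$ bounds the oscillation of $y$ on $p(z)+r(z)X'$ by $C_m\varepsilon^{1/(2m)}r(z)$. By (I1), the cubes of this kind belonging to $z$ and $ze_i$ intersect. Summing along the chains in (4.5), we find

$$|y(p(ze_i^{\,D}))-y(p(z))|\leqslant C_m\,\varepsilon^{1/(2m)}\,d.$$

If $y$ is differentiable at $s\in S$, then (4.5) and $d\to0$ give $|\partial_iy(s)|\leqslant\gamma+C_m\varepsilon^{1/(2m)}$. For small $\gamma$ and $\varepsilon$, we conclude that

$$|\nabla y|\leqslant1/2\quad\text{a. e. on } S.\tag{5.4}$$

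**• Step 3.** *The objective.* We use the variational principle of Borwein and Preiss ([Borwein/Zhu 05], Theorem 2.5.2.) in the following form. Let $F_0$ be continuous and bounded below on a complete metric space, and let $u_0$ be a point of it. Then there are points $u_1,u_2,\dots$ such that $F_0+\sum_{l\geqslant0}2^{-l-1}\operatorname{dist}(\,\cdot\,,u_l)^2$ has a unique minimizer, and its minimal value is at most $F_0(u_0)$.

Apply this on $\mathcal B$ with $u_0=(x^0,0)$ and

$$F_0(x,y)=\int_\Omega\big(M\,|Jx-Jx^0|^2-2\,|\nabla y|^2\big)\,ds.$$

The gradients of the $u_l$ are uniformly bounded. Up to an additive constant, the perturbed functional therefore has an integrand of the form (5.2) with bounded $b$. Its unique minimizer satisfies $F_0(x^*,y^*)\leqslant0$, whence

$$\int_\Omega|Jx^*-Jx^0|^2\,ds\leqslant2\,|\Omega|/M.\tag{5.5}$$

**• Step 4.** *The restriction is inactive.* Choose $0<\rho\leqslant1/4$ smaller than the distance from $\mathrm P_0$ to the complement of P. For large $M$, (5.5) and the Arzelà-Ascoli theorem give $\|x^*-x^0\|_\infty\leqslant\delta$. Moreover, $|Jx^*-Jx^0|\leqslant\rho$ outside a set of measure at most $\gamma|\Omega|$.

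Take the set $S$ belonging to $x^*$. Remove from it this exceptional set and the supports of all elements of $\mathcal M$ with wall labels. By (4.3), the remainder has measure at least $(1-C_m\gamma)|\Omega|$, which is at least $(1-\eta)|\Omega|$ for small $\gamma$. Almost everywhere on it we have

$$Jx^*\in\operatorname{int}(\mathrm P),\qquad\partial_1x_i^*\leqslant1/4\ \ (i\in I),\qquad|\nabla y^*|\leqslant1/2.$$

Hence the optimal control lies in int(A) there. Along a line on which only $q$ varies, all minors are affine while $f$ is strictly concave. This proves the last assertion. ∎

**Remark 5.3.** Theorem 5.2. would be false for a convex body A. By (1.3), the minimizer is then a $W^{1,2}$-limit of feasible states which are smooth on most of $\Omega$. If the restriction were inactive on a set of positive measure, their gradients would keep a fixed distance from $\partial\mathrm A$ on open sets of measure bounded below. A fast oscillation of $y$ on these sets would lower the objective by a fixed amount, contradicting minimality.
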